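\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\allowdisplaybreaks

\title{Download Cost of Two-Database Symmetric Private Information Retrieval at Minimum Upload: A Square-Root Law for Long Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
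We study the download cost $D$ of two-database symmetric private information retrieval (SPIR) with $K$ messages of $L$ symbols when the upload cost takes its minimum value $2\log_2K$. For long messages, the optimal $D/L$ is $\Theta(\sqrt K)$ among all schemes. We show that it lies between $2\sqrt K-4$ and $2\sqrt K+1$ among linear schemes, and more generally among schemes with polynomial answers and arbitrary decoders, over fields whose characteristic is large in terms of $K$, $L$ and the degree. The achievability adapts secretive coded caching. The converse is our main contribution. Under the same restrictions, it extends to every fixed query distribution, viewed as an instance of conditional disclosure of multiple secrets (CDMS), and bounds the download cost through the maximal correlation of the two queries. An example shows that this extension fails without the condition on the characteristic. Finally, at minimum upload, messages of polynomial length suffice for $D/L=O(K^{1/2+\epsilon})$.
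\end{abstract}

\section{Introduction}
In symmetric private information retrieval (SPIR) \cite{GIKM}, a user obtains one of $K$ messages from replicated, non-colluding databases. The index stays hidden from each database, and the other messages stay hidden from the user. With two databases and messages of length $L$, the smallest download cost is $D=2L$ \cite{SunJafar} and the smallest upload cost is $U=2\log_2K$ \cite{Zhou}. Wang and Ulukus \cite{WU} introduced conditional disclosure of multiple secrets (CDMS) to study the two costs together. For $K=3$, they proved that minimum upload forces $D=3L$. Their doubling construction keeps the upload minimal and gives $D=KL$ when $K$ is $2^j$ or $3\cdot2^j$. This leaves open what minimum upload costs in download for general $K$.

Without database privacy, and with queries that add up to the index in a group, the case $L=1$ is the generalized addressing function. Its simultaneous communication complexity is $\Omega(\sqrt K)$ \cite{BGKL}, and it is $O(K^{0.73})$ for the group $\mathbb{Z}_2^j$ \cite{AL}. The recent SPIR scheme of \cite{BPP} has total cost $2^{O((\log\log K)^2)}$, but its upload is far above the minimum.

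In this paper, we determine $D/L$ at minimum upload, for long messages, to within an additive constant of $5$ for every $K$. The result concerns schemes whose answers are polynomials of any fixed degree over fields of sufficiently large characteristic, and the answer is $2\sqrt K+O(1)$.

For the achievability, we treat one answer as a cache and the other as a broadcast. Coded caching \cite{MAN} in its secretive form \cite{RPKP,FLK} then becomes an SPIR scheme.

The converse requires a different approach. The cut-set argument of \cite{BGKL,KT} falls short by a factor of about $3$. The caching converse of \cite{YMA} loses a constant factor, and it averages over many demand vectors, of which a minimum upload scheme serves only $K$. We instead turn the answers into complex subspaces and choose an inner product in which they are evenly spread. By user privacy, a short answer is then nearly orthogonal to the desired message, on average. Two such answers can span the message only if they nearly intersect, and a trace computation limits how often this happens. The argument applies to any query distribution, and so gives an outer bound for each individual CDMS instance.

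Two of its tools are classical: linearization by derivatives \cite{Ingleton} and isotropic position \cite{KN,BCCT}. The latter has been used for lower bounds on sign rank \cite{Forster} and on locally correctable codes over the reals \cite{DSW}.

\section{Problem Formulation}
\subsection{Symmetric Private Information Retrieval}
Both databases store independent uniform messages $W_1,\dots,W_K\in\F_q^L$. They share a finite random variable $\mathcal R$ that is independent of the messages. The desired index $\theta$ is uniform on $[K]$, where $K\ge2$. The user sends $X\in\cX$ to database~1 and $Y\in\cY$ to database~2. The sets $\cX,\cY$ are finite, each query has positive probability, and $(\theta,X,Y)$ is independent of $(W_{1:K},\mathcal R)$.

The answers to queries $x$ and $y$ are functions $A_x\in\F_q^{\alpha_x}$ and $B_y\in\F_q^{\beta_y}$ of $(W_{1:K},\mathcal R)$. We require
\begin{align}
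\text{[user privacy]}\quad I(\theta;X)=I(\theta;Y)=0 \label{user}
\end{align}
and, for each value $(k,x,y)$ of $(\theta,X,Y)$ with positive probability,
\begin{align}
\text{[reliability]}\quad &H(W_k|A_x,B_y)=0 \label{rel}\\
\text{[database privacy]}\quad &I(W_{\bar k};A_x,B_y)=0 \label{db}
\end{align}
where $W_{\bar k}$ collects the messages other than $W_k$. The upload cost is $U=\log_2|\cX|+\log_2|\cY|$. The normalized answer lengths and the download cost, in $q$-ary symbols, are
\begin{align}
a=\frac{\E[\alpha_X]}{L},\qquad b=\frac{\E[\beta_Y]}{L},\qquad D=(a+b)L.
\end{align}

A scheme has \emph{degree at most} $\Delta\ge1$ if, for each fixed value of $\mathcal R$, every answer symbol is a polynomial of degree at most $\Delta$ in the message symbols. The decoder is unrestricted. Linear schemes have degree at most $1$.

\subsection{Conditional Disclosure of Multiple Secrets}
By \eqref{rel} and \eqref{db}, a pair of queries serves at most one index, so $\theta=\kappa(X,Y)$ for some function $\kappa$. As in \cite{WU}, the pairs that occur are the edges of a bipartite graph, and the color $\kappa(x,y)$ names the one secret to be disclosed on an edge.

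An \emph{instance} is a distribution of $(\theta,X,Y)$ with $\theta$ uniform that satisfies \eqref{user} and $\theta=\kappa(X,Y)$. Its \emph{maximal correlation} is
\begin{align}
\lambda=\max\ \E[f(X)g(Y)],
\end{align}
where $f(X)$ and $g(Y)$ are real, with mean zero and variance one. For a uniform edge of a $K$-regular graph, $K\lambda$ is the second singular value of the biadjacency matrix.

\begin{lemma}\label{latin}
Every instance has $U\ge2\log_2K$. If equality holds, then $\kappa$ is a Latin square and $X,Y$ are independent and uniform. In particular, $\lambda=0$.
\end{lemma}
\begin{Proof}
By \eqref{user}, every node meets all $K$ colors, so $|\cX|,|\cY|\ge K$. If both sizes equal $K$, the graph is complete and each color class is a perfect matching. For an edge $(x,y)$ of color $k$, \eqref{user} then gives $P(x)=P(x,y|k)=P(y)$. Thus both marginals are uniform and $P(x,y)=1/K^2$.
\end{Proof}

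Conversely, a uniform cell of any Latin square of order $K$ defines an instance with minimum upload.

\section{Main Results}
\begin{theorem}\label{main}
Consider two-database SPIR with $K\ge2$ messages and $U=2\log_2K$.
\begin{enumerate}
\item Every scheme satisfies $D\ge0.6\sqrt K\,L$.
\item For all $L$ and $\Delta$ there is $p_0=p_0(K,L,\Delta)$ such that every scheme of degree at most $\Delta$ over a field of characteristic greater than $p_0$ satisfies
\begin{align}
(a+2)(b+2)\ge K+4, \label{product}
\end{align}
and hence $D\ge(2\sqrt K-4)L$.
\item There is $L_0\le K^{\sqrt K}$ such that every field with $q\ge K^{\sqrt K}$ admits a linear scheme with $L=L_0$ and $D\le(2\sqrt K+1)L$. Over a smaller field, the same holds for a multiple of $L_0$.
\end{enumerate}
\end{theorem}

The second part is the case $\lambda=0$ of the next theorem.

\begin{theorem}\label{general}
Fix an instance with $K$ messages and maximal correlation $\lambda$.
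\begin{enumerate}
\item For all $L$ and $\Delta$ there is $p_0$, depending on these and on the instance, such that every scheme of degree at most $\Delta$ over a field of characteristic greater than $p_0$ satisfies
\begin{align}
(1-\lambda)ab+\lambda K\sqrt{ab}+2(a+b)\ge K. \label{outer}
\end{align}
\item For every rational $a>1$ there is an $L$ such that every sufficiently large field admits a linear scheme with this value of $a$ and with $(a-1)(b-1)\le K-1$.
\end{enumerate}
\end{theorem}

For $\lambda=0$, the two parts determine the region of pairs $(a,b)$ for this class of schemes to within $3$ in each coordinate, whatever the coloring.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{general}(1),
\begin{align}
D/L\ge\sqrt{\lambda^2K^2+4K}-\lambda K-4. \label{sum}
\end{align}
For long messages and large fields, every instance has a linear scheme with $D/L\le2\sqrt K+3$.
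\end{corollary}
\begin{Proof}
Put $d=a+b$. Since $\sqrt{ab}\le d/2$, \eqref{outer} gives $d^2+2(\lambda K+4)d\ge4K$. Completing the square gives \eqref{sum}. For the second claim, take $a=1+\lceil\sqrt K\rceil$.
\end{Proof}

\begin{remark}
More upload does not by itself remove the square-root cost. For each $K\ge3$ there are arbitrarily large $K$-regular bipartite graphs with second singular value at most $2\sqrt{K-1}$ \cite{MSS}. Split such a graph into $K$ perfect matchings and query a uniform edge. Then $\lambda\le2/\sqrt K$, and the schemes covered by \eqref{sum} have $D/L\ge0.82\sqrt K-4$, however large the graph is.
\end{remark}

The next example shows that \eqref{sum} also has the correct leading constant for more strongly correlated queries.

\begin{example}
Split the messages into $r\ge2$ equal groups, indexed by $\mathbb Z_r$. To retrieve message $k$ in group $g$, draw $u\in\{0,1\}^K$ uniformly. Let $v$ agree with $u$ on group $g$ except at coordinate $k$, and let it be independent and uniform on the other groups. Draw $i,j\in\mathbb Z_r$ uniformly subject to $i+j=g$, and set $X=(u,i)$, $Y=(v,j)$.

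For each group $h$, the databases send $\sum_{l\in h}u_lW_l+R_h$ and $\sum_{l\in h}v_lW_l+R'_h$, with independent uniform pads. They also run the scheme of Theorem~\ref{main}(3), which works for any Latin square, on the $r$ messages $R_h-R'_h$ with queries $(i,j)$. This discloses only $R_g-R'_g$, hence only $W_k$, and $D/L\le2r+2\sqrt r+1$.

To bound $\lambda$, expand a zero-mean $f(u,i)$ in the characters of $u$. Let $f_h$ collect the nontrivial characters supported in group $h$. All other terms have conditional mean zero given $Y$, so
\begin{align}
\E[f(X)|Y=(v,j)]=\frac1r\sum_h(T_hf_h)(v,h-j),
\end{align}
where $T_h$ averages over one flip in group $h$. The summands are orthogonal and each $T_h$ is a contraction. Thus $\lambda\le1/r$. When $r\to\infty$ and $r=o(\sqrt K)$, both this scheme and \eqref{sum} give $(2+o(1))r$.
\end{example}

\begin{example}\label{charp}
The condition on the characteristic cannot be dropped from Theorem~\ref{general}(1). Fix $q\ge K$. Draw $u,w\in\F_q^K$ and $t\in\F_q$ uniformly, and put $v=u+tw+e_\theta$, where $e_\theta$ is a standard basis vector. Let $X=(t,v)$ and $Y=(u,w)$. Over $\F_q$, the answers
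\begin{align}
A&=v\cdot W+R_1+tR_2,\\
(B_1,B_2)&=(u\cdot W+R_1,\ w\cdot W+R_2)
\end{align}
disclose exactly $W_\theta=A-B_1-tB_2$, with $D=3L$.

Write a zero-mean function as $f(t,v)=\sum_\xi f_\xi(t)\chi_\xi(v)$ in additive characters. Then $\E[f(X)|Y=(u,w)]$ equals
\begin{align}
\frac1q\sum_{\xi\ne0}\sum_t f_\xi(t)\,\E[\chi_\xi(e_\theta)]\,\chi_\xi(u)\chi_{t\xi}(w).
\end{align}
These characters of $(u,w)$ are distinct, so $\lambda\le q^{-1/2}\le K^{-1/2}$. By \eqref{sum}, for fixed $L$ and $\Delta$, the same instance needs $D/L\ge(\sqrt5-1)\sqrt K-4$ in all but finitely many characteristics.
\end{example}

The message length in Theorem~\ref{main}(3) is superpolynomial. A small loss in the exponent removes this drawback.

\begin{theorem}\label{short}
For every $\epsilon>0$ there is $c$ such that, for every $K\ge2$ and every finite field, there is a linear scheme with $U=2\log_2K$, $L\le K^c$ and $D\le cK^{1/2+\epsilon}L$.
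\end{theorem}

\begin{remark}
For unrestricted schemes, and for linear schemes over a fixed field, we prove only that the leading constant at minimum upload lies between $0.6$ and $2$. Example~\ref{charp} does not have minimum upload and does not decide this question. Our converses include $L=1$, but our schemes need longer messages.
\end{remark}

\section{Converse Proofs}
Once the instance is fixed, the converses use only \eqref{user} and \eqref{rel}.

\subsection{Proof of Theorem~\ref{main}(1)}
This is the cut-set argument of \cite{BGKL,KT}. Choose $r=\lceil\sqrt K\rceil$ distinct rows and $r$ distinct columns of the Latin square uniformly. A given color is absent from the resulting subsquare with probability at most $(1-r/K)^r\le e^{-r^2/K}$. The $2r$ answers, computed with the same $\mathcal R$, determine every message whose color is present. Comparing expected lengths gives
\begin{align}
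rD\ge(1-e^{-r^2/K})KL.
\end{align}
Put $\mu=r/\sqrt K\in[1,\sqrt2]$. On this interval, $1-e^{-\mu^2}-0.6\mu$ is concave and is positive at both ends. Hence $D\ge0.6\sqrt K\,L$.

\subsection{From Polynomial Answers to Complex Subspaces}
Write $\C^{KL}=\cE_1\oplus\dots\oplus\cE_K$, where $\cE_k$ is spanned by the $L$ coordinates of message $k$.

\begin{lemma}\label{lin}
Fix an instance, $L$ and $\Delta$. There is $p_0$ with the following property. If a scheme of degree at most $\Delta$ with answer lengths $\alpha_x,\beta_y$ exists in characteristic greater than $p_0$, then there are subspaces $\cA_x,\cB_y\subseteq\C^{KL}$ with $\dim\cA_x\le\alpha_x$, $\dim\cB_y\le\beta_y$ and
\begin{align}
\cE_{\kappa(x,y)}\subseteq\cA_x+\cB_y\quad\text{for every edge }(x,y). \label{span}
\end{align}
\end{lemma}
\begin{Proof}
Fix a value of $\mathcal R$ with positive probability. For an edge of color $k$, the map $\Phi=(A_x,B_y)$ is polynomial, and \eqref{rel} says that
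\begin{align}
\Phi(w)=\Phi(w')\ \Longrightarrow\ w_k=w'_k. \label{fiber}
\end{align}
An answer longer than $KL$ can be replaced by $w$ itself without violating \eqref{fiber}. So only finitely many vectors of answer lengths matter. It suffices to construct the subspaces for a vector that occurs in infinitely many characteristics.

Take one example in each of these characteristics, and let $F$ be a nonprincipal ultraproduct of the fields. It has characteristic zero. Since the degrees are bounded, \L o\'s's theorem gives polynomial maps over $F$, with the same lengths, that satisfy \eqref{fiber} on $F^{KL}$. We use the following known property of an infinite ultraproduct of finite fields: the $F$-points of every geometrically irreducible variety over $F$ are Zariski dense \cite{Ax,FJ}.

In characteristic zero, $\Phi$ is smooth on a nonempty open set, as a map to the closure of its image. Choose $w\in F^{KL}$ in this open set for all edges at once. For each edge, the fiber of $\Phi$ through $w$ is smooth at $w$, with tangent space $\ker d\Phi_w$. Exactly one geometric component of the fiber contains $w$. This component is Galois invariant, and hence is defined over $F$.

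By \eqref{fiber}, the coordinates of message $k$ are constant on the $F$-points of this component. By density, they are constant on all of it. They therefore vanish on $\ker d\Phi_w$, which means that they lie in the row space of $d\Phi_w$.

The entries of all the Jacobian matrices at $w$ generate a finitely generated field of characteristic zero, which embeds in $\C$. Take $\cA_x$ and $\cB_y$ to be the complex row spaces of the Jacobians of $A_x$ and $B_y$.
\end{Proof}

\subsection{Two Lemmas on Projections}
The first lemma converts reliability into a trace inequality.

\begin{lemma}\label{angle}
Let $P,Q,\Pi$ be the orthogonal projections onto subspaces $\cA,\cB,\cE$ of $\C^n$, where $\cE\subseteq\cA+\cB$. For every $s>0$,
\begin{align}
\tr\Pi\le\tr(PQ)+(s+s^{-1})\tr\big(\Pi(sP+s^{-1}Q)\big). \label{three}
\end{align}
\end{lemma}
\begin{Proof}
Let $T=(1+s^2)P+(1+s^{-2})Q$. The sum and the product of the two coefficients both equal $\sigma=2+s^2+s^{-2}$.

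By the principal angle decomposition, $\cA+\cB$ is an orthogonal sum of blocks of dimension one or two that are invariant under $P$ and $Q$. In a block of dimension one, $T\ge I$. In a block of dimension two, $P$ and $Q$ project onto lines at some angle $\phi$. That block contributes $\cos^2\phi$ to $\tr(PQ)$, and on it $T$ has trace $\sigma$ and determinant $\sigma\sin^2\phi$. The larger eigenvalue lies in $[\sigma/2,\sigma]$ and so exceeds $1$. The smaller one is therefore at least $\sin^2\phi$.

It follows that the positive eigenvalues of $I-T$ on $\cA+\cB$ sum to at most $\tr(PQ)$. Since $\cE\subseteq\cA+\cB$, we get $\tr(\Pi(I-T))\le\tr(PQ)$, which is \eqref{three}.
\end{Proof}

The second lemma is the known criterion for isotropic position \cite{KN,BCCT}. We include a proof of the form that we need. Let $P_{\cU}$ denote the orthogonal projection onto $\cU$, and let $\|\cdot\|$ be the Frobenius norm.

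\begin{lemma}\label{iso}
Let finitely many subspaces $\cU_i\subseteq\C^n$ have weights $c_i>0$. Suppose that
\begin{align}
\sum_ic_i\dim(\cU_i\cap\cZ)\le\rho\dim\cZ \label{stable}
\end{align}
for every subspace $\cZ$, with equality for $\cZ=\C^n$. Then there is a sequence of invertible matrices $g$ along which $\sum_ic_iP_{g\cU_i}\to\rho I$.
\end{lemma}
\begin{Proof}
Let the columns of $u_i$ be a basis of $\cU_i$, and define
\begin{align}
f(g)=\sum_ic_i\log\det(u_i^*g^*gu_i)-\rho\log\det(g^*g),
\end{align}
where an empty determinant is $1$.

We first show that $f$ is bounded below. Write $g^*g=v^*\mathrm{diag}(e^{t_1},\dots,e^{t_n})v$, with $v$ unitary and $t_1\le\dots\le t_n$. Let $\cZ_j$ be the span of the first $j$ columns of $v^*$, and let $J_i$ be the set of $j$ at which $\dim(\cU_i\cap\cZ_j)$ increases. An echelon basis shows that the minor $m_i$ of $vu_i$ on the rows $J_i$ is nonzero. Summation by parts and \eqref{stable} give
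\begin{align}
&\sum_ic_i\sum_{j\in J_i}t_j-\rho\sum_jt_j\notag\\
&=\sum_{j<n}(t_{j+1}-t_j)\Big(\rho j-\sum_ic_i\dim(\cU_i\cap\cZ_j)\Big)\ge0. \label{abel}
\end{align}
By the Cauchy--Binet formula, $f(g)\ge\sum_ic_i\log|m_i|^2$. For these fixed sets $J_i$, \eqref{abel} holds for all ordered $t$, and the minors stay bounded away from zero in a neighborhood of $v$. Compactness of the unitary group now gives a uniform lower bound.

Given $g$, put $G=\rho I-\sum_ic_iP_{g\cU_i}$ and $\psi(\tau)=f(e^{\tau G/2}g)$. Then $\psi'(0)=-\|G\|^2$. The last term of $\psi$ is affine in $\tau$. By Cauchy--Binet, each other determinant is a nonnegative combination of exponentials $e^{\tau\gamma}$ with $|\gamma|\le n\|G\|$. Hence $\psi''\le C\|G\|^2$, where $C=n^2\sum_ic_i$. Taking $\tau=1/C$ gives $\|G\|^2\le2C(f(g)-\inf f)$. Any minimizing sequence has the required property.
\end{Proof}

\subsection{Proofs of Theorem~\ref{general}(1) and Theorem~\ref{main}(2)}
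Take the subspaces of Lemma~\ref{lin}. Only upper bounds on their dimensions are used, so by continuity we may assume $a,b>0$. Put $s=\sqrt{b/a}$. Let $(\cU_i,c_i)$ list the subspaces $\cA_x$ with weights $s\Pr[X=x]$ and the subspaces $\cB_y$ with weights $s^{-1}\Pr[Y=y]$.

This family need not satisfy \eqref{stable}, so we pass to a quotient. Among the proper subspaces $\cZ_0\subsetneq\C^{KL}$, choose one that minimizes
\begin{align}
\rho=\frac{\sum_ic_i\dim\big((\cU_i+\cZ_0)/\cZ_0\big)}{KL-\dim\cZ_0}.
\end{align}
The ratio takes finitely many values, so a minimizer exists. Comparison with $\cZ_0=0$ gives
\begin{align}
\rho\le\frac{sa+s^{-1}b}{K}=\frac{2\sqrt{ab}}{K}. \label{rho}
\end{align}

Replace all subspaces, including the $\cE_k$, by their images in $\C^{KL}/\cZ_0\cong\C^n$. The inclusions \eqref{span} still hold, and $\sum_ic_i\dim\cU_i=\rho n$. By minimality, every subspace $\cZ\subseteq\C^n$ satisfies
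\begin{align}
\sum_ic_i\big(\dim\cU_i-\dim(\cU_i\cap\cZ)\big)\ge\rho(n-\dim\cZ),
\end{align}
which is \eqref{stable}. The $\cE_k$ may no longer be independent, but they span $\C^n$. Their average dimension $\ell$ therefore satisfies
\begin{align}
\ell\ge n/K>0. \label{ell}
\end{align}

Apply the matrices $g$ of Lemma~\ref{iso} to all the subspaces. Along a subsequence, the projections onto $g\cA_x$, $g\cB_y$ and $g\cE_k$ converge to projections $P_x$, $Q_y$ and $\Pi_k$ of the same ranks. Inequality \eqref{three} holds on each edge for each $g$, so it holds in the limit. With $\bar P=\E[P_X]$ and $\bar Q=\E[Q_Y]$, we have
\begin{align}
s\bar P+s^{-1}\bar Q=\rho I. \label{balanced}
\end{align}
By user privacy, $\Pi_\theta$ is independent of $P_X$, and it is also independent of $Q_Y$. Averaging \eqref{three} and using \eqref{balanced} thus gives
\begin{align}
\ell\le\E[\tr(P_XQ_Y)]+(s+s^{-1})\rho\ell. \label{avg}
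\end{align}

It remains to bound the first term. Hermitian matrices form a real inner product space, in which $P_X$ and $Q_Y$ have variances
\begin{align}
v_A=\tr\bar P-\|\bar P\|^2,\qquad v_B=\tr\bar Q-\|\bar Q\|^2.
\end{align}
We obtain
\begin{align}
\E[\tr(P_XQ_Y)]&\le\tr(\bar P\bar Q)+\lambda\sqrt{v_Av_B} \label{s1}\\
&\le\tr(\bar P\bar Q)+\tfrac\lambda2(sv_A+s^{-1}v_B)\\
&\le(1-\lambda)\tr(\bar P\bar Q)+\tfrac\lambda2\rho n \label{s2}\\
&\le\tfrac{1-\lambda}4\rho^2n+\tfrac\lambda2\rho n, \label{s3}
\end{align}
where \eqref{s1} follows by applying the definition of $\lambda$ to each coordinate and then the Cauchy--Schwarz inequality, \eqref{s2} follows from the trace of \eqref{balanced} and from $s\|\bar P\|^2+s^{-1}\|\bar Q\|^2\ge2\tr(\bar P\bar Q)$, and \eqref{s3} follows from $4\tr(\bar P\bar Q)\le\|s\bar P+s^{-1}\bar Q\|^2=\rho^2n$.

Substitute \eqref{s3} into \eqref{avg}, divide by $\ell$, and use \eqref{ell} and \eqref{rho}:
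\begin{align}
1&\le\tfrac{1-\lambda}4K\rho^2+\tfrac\lambda2K\rho+(s+s^{-1})\rho\\
&\le(1-\lambda)\frac{ab}K+\lambda\sqrt{ab}+\frac{2(a+b)}K.
\end{align}
This proves \eqref{outer}.

By Lemma~\ref{latin}, there are finitely many instances with minimum upload, and all have $\lambda=0$. Taking the largest of their thresholds $p_0$ gives \eqref{product}. Finally, $a+b+4\ge2\sqrt{(a+2)(b+2)}\ge2\sqrt K$, which completes the proof of Theorem~\ref{main}(2).

\section{Achievability Proofs}
We regard each query $y$ as a user in a caching system, and each query $x$ as the demand vector $(\kappa(x,y))_y$. The next lemma is secretive caching \cite{RPKP} built on a placement delivery array, as in \cite{MR}. The factor $K-1$ in place of $K$, and the resulting pair \eqref{pair}, appear for caching in \cite{FLK}.

\begin{lemma}\label{design}
Let $\Omega,\Sigma$ be finite sets and let $0\le z<|\Sigma|$. Suppose that each $y\in\cY$ has a set $C_y\subseteq\Sigma$ of size $z$, a set $H_y\subseteq\Omega$ and a bijection $\pi_y:H_y\to\Sigma\setminus C_y$, such that
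\begin{align}
\pi_{y'}(\omega)\in C_y\quad\text{if }y'\ne y\text{ and }\omega\in H_y\cap H_{y'}. \label{pda}
\end{align}
If $q\ge|\Sigma|$, then every instance with query set $\cY$ has a linear scheme with
\begin{align}
L=|\Sigma|-z,\quad a=\frac{|\Omega|}L,\quad b=1+\frac{(K-1)z}L.
\end{align}
\end{lemma}
\begin{Proof}
Identify $\Sigma$ with a subset of $\F_q$, and identify $G\in\F_q^\Sigma$ with its interpolating polynomial of degree less than $|\Sigma|$. Let $S(G)$ list the $L$ coefficients of degree at least $z$. For every $y$, the map $G\mapsto(S(G),G|_{C_y})$ is a linear bijection, because a polynomial of degree less than $z$ with $z$ zeros vanishes.

Set $G_1=0$. For $k\ge2$, the databases use independent common randomness to choose $G_k$ uniformly subject to $S(G_k)=W_k-W_1$. They also share an independent uniform $R\in\F_q^\Omega$. Let $M_y$ be the unique vector with $S(M_y)=W_1$ and $M_y|_{C_y}=0$. Extend $\kappa$ arbitrarily to all pairs. The answers are
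\begin{align}
A_x(\omega)&=R(\omega)+\sum_{y':\,\omega\in H_{y'}}G_{\kappa(x,y')}(\pi_{y'}(\omega)),\quad\omega\in\Omega,\\
B_y&=\Big(\Gamma_y,\ \big(M_y(\pi_y(\omega))-R(\omega)\big)_{\omega\in H_y}\Big),
\end{align}
where $\Gamma_y=(G_k|_{C_y})_{k\ge2}$. They have the stated lengths.

For reliability, let $k=\kappa(x,y)$. For each $\omega\in H_y$, the user adds the two symbols indexed by $\omega$. By \eqref{pda}, the terms with $y'\ne y$ are known from $\Gamma_y$ and can be removed. This gives $G_k+M_y$ outside $C_y$. On $C_y$, this vector equals $G_k$ and is known as well. The user outputs $S(G_k+M_y)=W_k$.

For database privacy, note that $(A_x,\Gamma_y)$ is uniform and independent of $W_{1:K}$. The vector $G_k+M_y$ is determined by $(W_k,\Gamma_y)$. Reversing the decoding then shows that $B_y$ is a function of $(W_k,A_x,\Gamma_y)$. This triple is independent of $W_{\bar k}$, which proves \eqref{db}.
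\end{Proof}

If $q<|\Sigma|$, run the scheme over an extension field. It remains $\F_q$-linear, $a$ and $b$ do not change, and $L$ grows by a factor of at most $\lceil\log_2|\Sigma|\rceil$.

\subsection{Proofs of Theorem~\ref{general}(2) and Theorem~\ref{main}(3)}
Let $\cY\subseteq[m]$ and $0\le t<m$. As in \cite{MAN}, let $\Sigma$ and $\Omega$ consist of the subsets of $[m]$ of sizes $t$ and $t+1$. Let $C_y$ and $H_y$ consist of those that contain $y$, and let $\pi_y$ delete $y$. Then \eqref{pda} holds, $L=\binom{m-1}t$, and
\begin{align}
a=\frac m{t+1},\qquad b=1+\frac{(K-1)t}{m-t}. \label{pair}
\end{align}
Every rational $a>1$ arises for some $m\ge|\cY|$ and $t$, and \eqref{pair} gives $(a-1)(b-1)\le K-1$. This proves Theorem~\ref{general}(2).

At minimum upload, take any Latin square and $m=K$. Let $r=t+1$ be the integer nearest to $\sqrt K$. Then
\begin{align}
a+b=2\sqrt K+1+\frac{(\sqrt K-r)^2}r-\frac{K-t^2}{K-t}.
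\end{align}
The first fraction is at most $1/(4r)\le1/(2\sqrt K)$. Since $t\le\sqrt K-1/2$, the second is at least $1/(2\sqrt K)$. Thus $a+b\le2\sqrt K+1$. Also $L\le|\Sigma|\le K^{\sqrt K}$, which proves Theorem~\ref{main}(3).

\subsection{Proof of Theorem~\ref{short}}
We take a product of small designs and label the queries by an error-correcting code. Codes were used in a related way to construct induced matchings in \cite{AMS}, and such matchings were applied to caching in \cite{STD}.

Fix an integer $j\ge\max\{4,1/\epsilon\}$. Put $\tau=2^j$ and $m=(2\tau^2)^j$, and let $h$ be the least integer with $\tau^h\ge\sqrt K$. A word in $[m]^h$ agrees in at least $h/j$ positions with at most $2^hm^{h-h/j}$ words. Greedy selection therefore gives at least $m^{h/j}/2^h=\tau^{2h}\ge K$ words, any two of which agree in fewer than $h/j$ positions. Take any Latin square and assign one of these words to each of the $K$ queries $y$.

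Let $\Omega$ be the set of $h\times m$ matrices over $\mathbb Z_\tau$, and let $\Sigma$ consist of those with zero row sums. The word of $y$ marks one cell in each row. Let $\pi_y$ overwrite the marked cells so that the row sums become zero. It maps the matrices that vanish on these cells bijectively onto $\Sigma$.

Let $C_y$ consist of the matrices in $\Sigma$ that vanish on more than $h-h/j$ marked cells. Let $H_y$ be the preimage of $\Sigma\setminus C_y$ under the bijection above. If $\omega\in H_y$ and $y'\ne y$, then $\pi_{y'}$ changes fewer than $h/j$ of the cells marked by $y$. Hence \eqref{pda} holds.

The marked entries of a uniform matrix in $\Sigma$ are independent and uniform. Thus $z=|C_y|$ does not depend on $y$, and
\begin{align}
\frac z{|\Sigma|}\le2^h\tau^{-(h-h/j)}=\tau^{-h(1-2/j)}.
\end{align}
The right side is at most $1/4$, and also at most $K^{-1/2+1/j}$. Since $|\Omega|/|\Sigma|=\tau^h\le\tau\sqrt K$, Lemma~\ref{design} gives
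\begin{align}
a\le2\tau\sqrt K,\qquad b\le1+2K^{1/2+1/j}.
\end{align}
Finally, $|\Sigma|\le(\tau\sqrt K)^m$, where $\tau$ and $m$ depend only on $\epsilon$. The message length is therefore polynomial in $K$ over every field, which completes the proof.

\begin{thebibliography}{99}
\bibitem{GIKM} Y.~Gertner, Y.~Ishai, E.~Kushilevitz, and T.~Malkin. Protecting data privacy in private information retrieval schemes. \emph{J. Comput. Syst. Sci.}, 60(3), 2000.
\bibitem{SunJafar} H.~Sun and S.~A. Jafar. The capacity of symmetric private information retrieval. \emph{IEEE Trans. Inf. Theory}, 65(1), 2019.
\bibitem{Zhou} Y.~Zhou, Q.~Wang, H.~Sun, and S.~Fu. The minimum upload cost of symmetric private information retrieval. In \emph{IEEE ISIT}, 2020.
\bibitem{WU} Z.~Wang and S.~Ulukus. Communication cost of two-database symmetric private information retrieval: A conditional disclosure of multiple secrets perspective. In \emph{IEEE ISIT}, 2022. arXiv:2201.12327.
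\bibitem{BGKL} L.~Babai, A.~G\'al, P.~G. Kimmel, and S.~V. Lokam. Communication complexity of simultaneous messages. \emph{SIAM J. Comput.}, 33(1), 2003.
\bibitem{AL} A.~Ambainis and S.~V. Lokam. Improved upper bounds on the simultaneous messages complexity of the generalized addressing function. In \emph{LATIN}, 2000.
\bibitem{BPP} M.~Ball, V.~Podolskii, and M.~Prior. Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.
\bibitem{MAN} M.~A. Maddah-Ali and U.~Niesen. Fundamental limits of caching. \emph{IEEE Trans. Inf. Theory}, 60(5), 2014.
\bibitem{RPKP} V.~Ravindrakumar, P.~Panda, N.~Karamchandani, and V.~Prabhakaran. Private coded caching. \emph{IEEE Trans. Inf. Forensics Security}, 13(3), 2018.
\bibitem{FLK} H.~Fang, N.~Liu, and W.~Kang. Order-optimal coded caching with file and demand privacy. arXiv:2610.06998, 2026.
\bibitem{KT} J.~Katz and L.~Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In \emph{STOC}, 2000.
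\bibitem{YMA} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr. Characterizing the rate-memory tradeoff in cache networks within a factor of 2. \emph{IEEE Trans. Inf. Theory}, 65(1), 2019.
\bibitem{Ingleton} A.~W. Ingleton. Representation of matroids. In \emph{Combinatorial Mathematics and its Applications}. Academic Press, 1971.
\bibitem{KN} G.~Kempf and L.~Ness. The length of vectors in representation spaces. In \emph{Algebraic Geometry}, Lecture Notes in Math. 732. Springer, 1979.
\bibitem{BCCT} J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao. The Brascamp--Lieb inequalities: Finiteness, structure and extremals. \emph{Geom. Funct. Anal.}, 17(5), 2008.
\bibitem{Forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.}, 65(4), 2002.
\bibitem{DSW} Z.~Dvir, S.~Saraf, and A.~Wigderson. Breaking the quadratic barrier for 3-LCC's over the reals. In \emph{STOC}, 2014.
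\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.}, 182(1), 2015.
\bibitem{Ax} J.~Ax. The elementary theory of finite fields. \emph{Ann. of Math.}, 88(2), 1968.
\bibitem{FJ} M.~D. Fried and M.~Jarden. \emph{Field Arithmetic}. Springer, 3rd edition, 2008.
\bibitem{MR} S.~S. Meel and B.~S. Rajan. Secretive coded caching from PDAs. arXiv:2107.00399, 2021.
\bibitem{AMS} N.~Alon, A.~Moitra, and B.~Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. In \emph{STOC}, 2012.
\bibitem{STD} K.~Shanmugam, A.~M. Tulino, and A.~G. Dimakis. Coded caching with linear subpacketization is possible using Ruzsa--Szemer\'edi graphs. In \emph{IEEE ISIT}, 2017.
\end{thebibliography}
\end{document}
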